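\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\attr}{\mathrm{Attr}}
\newcommand{\core}{\mathrm{Core}}
\newcommand{\tail}{\mathrm{Tail}}
\newcommand{\serve}{\mathrm{Serve}}
\newcommand{\set}[1]{\{#1\}}

\title{Compactness of Prefix-Independent $\omega$-Regular Objectives\\
and Caps for Quantitative Games\\ on Finite and Pushdown Arenas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a compactness theorem for infinite games: Given countably many prefix-independent $\omega$-regular objectives, a player who can enforce any finitely many of them can enforce all of them at once.
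This holds on finite arenas, on pushdown arenas, and for almost-sure winning on finite turn-based stochastic arenas.

The theorem supplies the caps that quantitative reductions require.
Consider any prefix-independent cost function with values in $\nats\cup\set{\infty}$ for which ``the cost is at most~$b$'' is $\omega$-regular for every~$b\in\nats$.
On finite and pushdown arenas, a player who can keep the cost of each play finite can keep all these costs below a single bound.
On finite stochastic arenas, the optimal probability of finite cost is attained at a single bound, which does not depend on the transition probabilities.
On finite arenas, she has finite-state optimal strategies.
Such bounds need not exist without prefix-independence, without regularity, on second-order pushdown arenas, or on stochastic pushdown arenas.
\end{abstract}

\section{Introduction}

In a quantitative game, every play has a cost, such as the time it takes to answer requests or the capacity needed for some resource.
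Player~$0$ wants to keep this cost finite, and there are two ways to read this goal.
She may ask for a strategy under which each play has finite cost.
Or she may ask for a strategy and a number~$b$ such that all plays have cost at most~$b$.
The first reading defines the winner of the game.
The second one yields a guarantee that is known before the play starts.

Weinert~\cite{Weinert18} introduced quantitative reductions as a general method for solving such games.
A reduction tracks costs up to some bound and produces a simpler game, typically a vertex-ranked one.
In order to determine the winner in this way, the bound has to be a \emph{cap}: If Player~$0$ wins at all, then she has to win with cost at most this bound.
Thus, a cap exists precisely if the two readings agree.
The central theorem on quantitative reductions~\cite[Theorem~3]{Weinert18} takes a cap as a hypothesis, which has to be established separately for each winning condition.

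Such uniform bounds are known for a number of conditions.
On finite arenas, these include finitary parity and Streett conditions~\cite{CHH09}, their extensions with costs~\cite{FZ14}, parity conditions with weights~\cite{SWZ19}, and one-dimensional window mean-payoff conditions~\cite{CDRR15}.
Finitary and window conditions have also been analyzed in stochastic games~\cite{CHH09b,DGG24}.
The result closest to ours is the collapse theorem of Chatterjee and Fijalkow~\cite{CF13}, which makes eventual bounds uniform in pushdown parity games whose edges increment and reset counters.

In all these conditions, a finite piece of the play witnesses that a bound has been exceeded.
Hence, if Player~$1$ can defeat every bound, he may try to defeat one, wait for the witness, and turn to the next.
In general, there is no such witness.
Suppose that the cost is the limit inferior of the response times.
To defeat the bound~$b$, Player~$1$ has to prevent short response times from some point on.
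This task never ends, and he has to perform it for all~$b$ simultaneously.

In this work, we show that the way in which costs are measured is irrelevant for the existence of caps.
It suffices that the cost is prefix-independent and that each single bound is an $\omega$-regular property.
Neither the sizes nor the shapes of the automata for different bounds need to be related.

\subparagraph*{Contributions}
Our main result is a compactness theorem (Theorem~\ref{thm:compact}).
Let $W_0\supseteq W_1\supseteq\cdots$ be prefix-independent $\omega$-regular objectives.
If a player wins each~$W_n$, then that player wins~$\bigcap_n W_n$.
We prove this for finite and for pushdown arenas, as well as for almost-sure winning on finite arenas with random vertices.
On the latter, we moreover show that the value of an increasing union of such objectives equals the value of one of its members (Theorem~\ref{thm:value}).

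From this we obtain caps for all prefix-independent cost functions with $\omega$-regular levels, together with finite-state or pushdown optimal strategies for Player~$0$ (Theorem~\ref{thm:cap}).
In particular, a prefix-independent game on a finite arena always has a cap if it is reducible, for every bound, to a vertex-ranked game with an $\omega$-regular winning condition (Corollary~\ref{cor:reduction}).
These are existence results.
Unlike the specialized analyses above, they do not bound the size of the cap.

Countable unions of objectives have also been studied on arbitrary arenas, under the assumption that all members are positional or share a memory bound.
There are closure results for $\Sigma^0_2$ objectives~\cite{CO23,OS24} and for positional $\Pi^0_3$ objectives~\cite{Sun26}.
Finite-memory determinacy of finite Boolean combinations is treated in~\cite{LPR18}.
In our setting, the memory needed for the members may grow without bound, and the conclusion is that finitely many members suffice.
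To the best of our knowledge, this is new even for finite arenas without random vertices.

We fix notation in Section~\ref{sec:prelim} and prove the compactness theorem in Section~\ref{sec:compact}.
In Section~\ref{sec:caps} we derive the existence of caps and delimit it by counterexamples.
Section~\ref{sec:applications} contains applications.

\section{Preliminaries}
\label{sec:prelim}

Let $\nats_\infty=\nats\cup\set{\infty}$ and let~$C$ be a finite set of labels.
An \emph{arena}~$\arena$ is a countable directed graph with vertex set~$V$ in which every vertex has a label from~$C$ and a finite, nonempty set of successors.
Each vertex belongs to Player~$0$, belongs to Player~$1$, or is \emph{random}.
A random vertex carries a probability distribution whose support is its set of successors.
We do not fix an initial vertex.

A \emph{play} is an infinite path.
A \emph{strategy} for Player~$i$ picks a successor for each finite path that ends in a vertex of Player~$i$.
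It is \emph{finite-state} if it is computed by a finite automaton reading the path.
A vertex and a pair of strategies induce a probability measure on plays.
A set of plays is \emph{negligible} if it is null for all these measures.
Negligible sets are closed under countable unions.
Without random vertices, only the empty set is negligible.

A \emph{pushdown arena} is given by a finite set~$P$ of control states, each with a label and an owner, a finite stack alphabet~$\Gamma$, and finitely many rules.
Its vertices are the pairs $(p,w)\in P\times\Gamma^*\bot$.
Depending on the control state and the top (leftmost) symbol, a rule changes the control state and either replaces a top symbol from~$\Gamma$ by a word from~$\Gamma^*$, or replaces~$\bot$ by a word from~$\Gamma^*\bot$.
A set~$X$ of vertices is \emph{regular} if $\set{w\mid(p,w)\in X}$ is a regular language for each~$p$.
In a finite arena, we call every set of vertices regular.

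We say that an arena is \emph{tame} if it is finite, possibly with random vertices, or if it is a pushdown arena without random vertices.

\subsection{Qualitative Games}

An \emph{objective} is a Borel set $W\subseteq C^\omega$.
A play is in~$W$ if its sequence of labels is.
The objective is \emph{prefix-independent} if $x\in W\Leftrightarrow ux\in W$ for all $u\in C^*$ and $x\in C^\omega$.
Player~$i$ \emph{wins}~$W$ from~$v$ if some strategy for Player~$i$ yields a play in~$W$ with probability one, starting in~$v$, against every strategy of the opponent.
Without random vertices, this is the usual notion of winning.
The vertices from which Player~$i$ wins~$W$ form that player's \emph{winning region}.
We rely on the following classical results.

\begin{prop}
\label{prop:known}
Let~$U$ be a prefix-independent $\omega$-regular objective.
\begin{enumerate}
\item In an arena without random vertices, from each vertex either Player~$0$ wins~$U$ or Player~$1$ wins its complement~\cite{Martin75}.
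The winner has a finite-state winning strategy if the arena is finite~\cite{BL69}, and one computed by a pushdown transducer if it is a pushdown arena~\cite{Walukiewicz01}.
\item In a finite arena, there are a function $p\colon V\to[0,1]$ and finite-state strategies~$\sigma$ for Player~$0$ and~$\tau$ for Player~$1$ with the following property.
After every finite path ending in a vertex~$v$, the strategy~$\sigma$ ensures that~$U$ has probability at least~$p(v)$, and~$\tau$ ensures that it has probability at most~$p(v)$~\cite{CJH04,Zielonka04}.
The sets $p^{-1}(0)$ and $p^{-1}(1)$ do not depend on the transition probabilities~\cite{CJH03}.
\end{enumerate}
\end{prop}

The second item is the positional determinacy of stochastic parity games, applied to the product with a deterministic parity automaton for~$U$.
We call~$p(v)$ the \emph{value} of~$U$ at~$v$.
According to the type of~$v$, it is the maximum, the minimum, or the average of the values of the successors.
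Whenever we vary transition probabilities, the graph remains fixed.

A \emph{zone} is a set~$Z$ of vertices that contains a successor of each of its vertices and all successors of its random vertices.
It induces an arena, and playing \emph{in}~$Z$ means playing in that arena.
A zone $Y\subseteq Z$ is an \emph{$i$-trap} in~$Z$ if no vertex of Player~$i$ in~$Y$ has a successor in~$Z\setminus Y$.

The \emph{attractor} $\attr_i^Z(X)$ is built in rounds, starting with $X\cap Z$.
We add a vertex of~$Z$ if it is random or belongs to Player~$i$ and some successor has been added, or if it belongs to the opponent and all its successors in~$Z$ have been added.
The round in which a vertex is added is its \emph{rank}.
The set $Z\setminus\attr_i^Z(X)$ is an $i$-trap in~$Z$.

\subsection{Quantitative Games}

A \emph{quantitative game} $(\arena,\cost)$ consists of an arena and a Borel function $\cost\colon C^\omega\to\nats_\infty$.
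The sets $\set{\cost\le b}$ for $b\in\nats$ are the \emph{levels} of~$\cost$.
The functions $x\mapsto\cost(ux)$ for $u\in C^*$ are its \emph{residuals}.
If there is only one residual, then~$\cost$ is \emph{prefix-independent}.

Suppose that~$\arena$ has no random vertices.
The cost of a strategy for Player~$0$ from~$v$ is the supremum of the costs of the plays from~$v$ that are consistent with it.
A strategy of least cost is \emph{optimal}.
Following~\cite{Weinert18}, we call $b\in\nats$ a \emph{cap} if Player~$0$ has a strategy of cost at most~$b$ from every vertex from which she wins $\set{\cost<\infty}$.

\section{Compactness}
\label{sec:compact}

This section is devoted to the following theorem.
Exchanging the players yields the same statement for Player~$0$.

\begin{thm}
\label{thm:compact}
Let~$\arena$ be a tame arena and let $W_0\supseteq W_1\supseteq\cdots$ be prefix-independent $\omega$-regular objectives.
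There is an~$n$ such that Player~$1$ wins $\bigcap_m W_m$ from every vertex from which he wins~$W_n$.
\end{thm}

We view the intersection as a Streett condition with infinitely many pairs.
For a single pair, we decompose the arena in the manner of the recursive algorithms for Muller and Streett games~\cite{Horn05,Zielonka98}.
Those algorithms terminate because each recursive call removes a color or a pair.
Here, infinitely many pairs always remain, and each call enlarges the arena by another automaton.
We therefore let the recursion go on forever, and we schedule the pairs so that a play which descends through infinitely many calls is winning as well.

Fix~$\arena$ and the objectives~$W_n$.
For each~$n$, take a complete deterministic Streett automaton for~$W_n$ that has at least one pair and in which all states are reachable.
Enumerate all pairs of all these automata as $(R_j,G_j)$ for $j\in\nats$, and let~$M_j$ be a copy of the automaton that the $j$-th pair belongs to.
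We also write~$M_j$ for its set of states.
A run of~$M_j$ satisfies \emph{requirement}~$j$ if it visits~$R_j$ finitely often or~$G_j$ infinitely often.
We have two properties:
\begin{itemize}
\item[(R1)] A word is in $\bigcap_m W_m$ if, for each~$j$, the run of~$M_j$ from its initial state satisfies requirement~$j$.
\item[(R2)] For each~$j$ and all sufficiently large~$n$, the run of~$M_j$ on a word from~$W_n$ satisfies requirement~$j$, regardless of the state it starts in.
\end{itemize}
The second one holds because all states are reachable and the objectives are prefix-independent.

For finite $J\subseteq\nats$, let~$\arena_J$ be the product of~$\arena$ with the automata~$M_j$ for $j\in J$.
Its vertex set is $V\times\prod_{j\in J}M_j$, and the automata read the label of each vertex as it is left.
Labels, owners, and probabilities are inherited from~$\arena$.
The arena~$\arena_J$ is tame, since the automata can be made part of the control state.
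For $j\in J$, we regard~$R_j$ and~$G_j$ as sets of vertices of~$\arena_J$.

We call a zone~$Z$ of~$\arena_J$ \emph{good} if it is regular and, playing in~$Z$, Player~$1$ wins every~$W_n$ from every vertex.
A regular $1$-trap in a good zone is good, since his strategies for the larger zone cannot leave the trap.
Moreover, if~$Z$ is a good zone of~$\arena_J$ and $j\notin J$, then $Z\times M_j$ is a good zone of~$\arena_{J\cup\set{j}}$.

\subsection{Finding Good Zones}

We first show that winning regions stabilize.
For pushdown arenas, we use the familiar observation behind the regularity of winning regions~\cite{Cachat02,Serre03}: The lower part of the stack matters only through the control states in which it is safe to uncover it.
As we need this argument for three different sets, we formulate it abstractly.

Consider a pushdown arena and finitely many regular sets of vertices.
For stacks $w,w'\in\Gamma^*\bot$, write $w\approx w'$ if none of these sets distinguishes $(p,uw)$ from $(p,uw')$ for any $p\in P$ and $u\in\Gamma^*$.
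This equivalence has some finite index~$k$.
For a set~$X$ of vertices, let $X(w)=\set{p\mid(p,w)\in X}$.
We call~$X$ \emph{local} if
\[
w\approx w'\text{ and }X(w)=X(w')\quad\text{imply}\quad X(uw)\subseteq X(uw')\text{ for all }u\in\Gamma^+ .
\]
By symmetry, the inclusion is then an equality.
So the class of~$w$ together with the set~$X(w)$ is computed by a deterministic automaton with at most $k2^{|P|}$ states that reads~$w$ from the bottom.
Hence, local sets are regular, and for fixed~$\approx$ there are only finitely many of them.

When verifying locality for given $w\approx w'$, we use the notation
\begin{equation}
\label{eq:shift}
K=\set{(p,uw)\mid p\in P,\ u\in\Gamma^+},\qquad K_0=P\times\set{w},\qquad \theta(p,uw)=(p,uw').
\end{equation}
The map~$\theta$ is injective on $K\cup K_0$.
It preserves control states and membership in the given regular sets, and it maps regular sets to regular sets.
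The successors of a vertex $v\in K$ lie in $K\cup K_0$, and~$\theta$ maps them bijectively to the successors of~$\theta(v)$.

\begin{lem}
\label{lem:core}
Let~$Z$ be a regular zone of~$\arena_J$.
\begin{enumerate}
\item If~$X$ is regular, then so is $\attr_i^Z(X)$.
\item The winning region of Player~$1$ for~$W_n$ in~$Z$ is the same for all sufficiently large~$n$.
This set, denoted by $\core(Z)$, is a good zone and a $0$-trap in~$Z$.
\end{enumerate}
\end{lem}

\begin{proof}
1) This is trivial for finite arenas.
For pushdown arenas, we show that $A=\attr_i^Z(X)$ is local with respect to~$Z$ and~$X$.
Let $w\approx w'$ and $A(w)=A(w')$.
Then~$\theta$ maps $A\cap K_0$ into~$A$ by assumption, and it maps $A\cap K$ into~$A$ by induction on the rank.

2) Let~$Y_n$ be the winning region in question.
Every finite path consistent with a winning strategy has positive probability against some strategy of Player~$0$.
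By prefix-independence, it ends in~$Y_n$.
Thus,~$Y_n$ is a $0$-trap in~$Z$, and Player~$1$ wins~$W_n$ in~$Y_n$ from each of its vertices.
As $Y_0\supseteq Y_1\supseteq\cdots$, it remains to show that these sets are regular and that only finitely many distinct ones occur.

Again, this is trivial for finite arenas.
For pushdown arenas, we show that each~$Y_n$ is local with respect to~$Z$.
Let $w\approx w'$, $Y_n(w)=Y_n(w')$, and $v\in Y_n\cap K$.
From~$\theta(v)$, Player~$1$ imitates a winning strategy from~$v$ as long as the imitated play is in~$K$.
If it stays there forever, then both plays have the same labels.
Otherwise, it reaches a vertex $(p,w)\in Y_n$.
The actual play is then at $(p,w')\in Y_n$, where he switches to a winning strategy.
Hence, $\theta(v)\in Y_n$.
\end{proof}

The next lemma states that if Player~$1$ has no access to~$G_j$, then somewhere he can avoid~$R_j$ altogether without giving up any of the objectives~$W_n$.

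\begin{lem}
\label{lem:seed}
Let $j\in J$ and let~$Z$ be a nonempty good zone of~$\arena_J$ that is disjoint from~$G_j$.
There is a nonempty good zone $Y\subseteq Z\setminus R_j$ that is a $0$-trap in~$Z$.
\end{lem}

\begin{proof}
The set $D=Z\setminus\attr_0^Z(R_j)$ is a regular $0$-trap in~$Z$.
Thus, $Y=\core(D)$ is a good $0$-trap in~$Z$ that is disjoint from~$R_j$.
We show that it is nonempty.
Choose~$n$ so large that (R2) applies to~$j$ and that~$Y$ is the winning region for~$W_n$ in~$D$.
Let~$\tau$ be a strategy that wins~$W_n$ in~$Z$ from some vertex~$v$.
If the arena is finite, choose~$\tau$ to be finite-state.
In the following, we only consider paths in~$Z$ that start in~$v$ and are consistent with~$\tau$.

Assume that every finite path has a proper extension ending in~$R_j$.
Without random vertices, repeated extension yields a play that visits~$R_j$ infinitely often.
In a finite arena, the extensions can be chosen to have bounded length, as~$\tau$ is finite-state.
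Player~$0$ can then realize each of them with a probability that is bounded away from zero.
By trying again and again, she visits~$R_j$ infinitely often with probability one.
Since~$G_j$ is never visited, both cases contradict~(R2).

Hence, there is a finite path~$h$ such that no proper extension of~$h$ ends in~$R_j$.
After prolonging~$h$ by one step, we may assume that~$h$ does not end in~$R_j$ either.
Any path ending in $\attr_0^Z(R_j)$ can be extended to~$R_j$.
So~$h$ and all its extensions end in~$D$.
As~$h$ has positive probability against some strategy, the continuation of~$\tau$ after~$h$ wins~$W_n$ in~$D$ from the last vertex of~$h$.
This vertex is in~$Y$.
\end{proof}

\subsection{Satisfying a Single Requirement}

Let $j\in J$ and let~$Z$ be a good zone of~$\arena_J$.
A \emph{plan} for $(Z,j)$ \emph{delegates} some vertices $v\in Z$, each to a good zone~$Y_v$ with $v\in Y_v\subseteq Z\setminus R_j$.
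For each remaining vertex of Player~$1$ in $Z\setminus G_j$, it prescribes a successor in~$Z$.

A play \emph{obeys} the plan if it stays in $Z\setminus G_j$ and if, from each vertex~$v$ of Player~$1$, it moves into~$Y_v$ if~$v$ is delegated and to the prescribed successor otherwise.
A play \emph{settles} if from some position on all its vertices are delegated to one and the same zone.
The plan is \emph{sound} if the set of plays that have an obeying suffix but do not settle is negligible.
Intuitively, a sound plan takes care of requirement~$j$ and leaves the moves inside the zones~$Y_v$ available for the other requirements.

\begin{lem}
\label{lem:plan}
For every good zone~$Z$ of~$\arena_J$ and every $j\in J$, there is a sound plan for~$(Z,j)$.
\end{lem}

\begin{proof}
Starting with the empty set, we enlarge a set $S\subseteq Z$ by two rules.
\begin{itemize}
\item[(a)] Add a vertex $v\in Z$ if it is in~$G_j$, or if it is random or belongs to Player~$1$ and has a successor in~$S$, or if it belongs to Player~$0$ and all its successors in~$Z$ are in~$S$.
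\item[(b)] Add all vertices of a good zone $Y\subseteq Z\setminus R_j$ if, for each vertex of Player~$0$ in~$Y$, all its successors in~$Z$ are in $Y\cup S$.
\end{itemize}
We apply one rule per step and take unions at limit ordinals, until nothing can be added.
From now on,~$S$ denotes the final set, which is closed under both rules.
The \emph{stage} of $v\in S$ is the step at which it first appears.

\emph{The set~$S$ is regular.}
Only pushdown arenas need an argument, and there the construction may indeed take infinitely many steps.
We show that~$S$ is local with respect to~$Z$.
Note that membership in~$R_j$ and~$G_j$ depends only on the control state.
Let $w\approx w'$ and $S(w)=S(w')$, and recall~\eqref{eq:shift}.
We prove $\theta(v)\in S$ for all $v\in S\cap(K\cup K_0)$ by induction on the stage.
For $v\in K_0$, this is the assumption.
If $v\in K$ is added by rule~(a), then the induction hypothesis makes rule~(a) applicable to~$\theta(v)$.

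So let $v\in K$ be added by rule~(b) with the zone~$Y$.
We split~$Y$ into
\[
A=\attr_1^Y(Y\setminus K)\qquad\text{and}\qquad Y'=Y\setminus A\subseteq K .
\]
First, we prove $\theta(x)\in S$ for all $x\in A\cap(K\cup K_0)$ by an inner induction on the rank.
If $x\in K_0$, this follows from $Y\subseteq S$ and the assumption.
If $x\in K$, then its rank is positive.
If it belongs to Player~$1$, it has a successor of smaller rank.
If it belongs to Player~$0$, each of its successors in~$Z$ either lies in~$Y$ and has smaller rank, or has a smaller stage than~$v$.
In both cases, rule~(a) applies to~$\theta(x)$.

Second,~$Y'$ is a regular $1$-trap in~$Y$ and thus good.
The set $\theta(Y')\subseteq Z\setminus R_j$ is regular and induces an isomorphic arena, so it is a good zone as well.
Consider a vertex of Player~$0$ in~$\theta(Y')$.
Each of its successors in~$Z$ has the form~$\theta(x)$, where~$x$ lies in~$Y'$, lies in~$A$, or has a smaller stage than~$v$.
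All these successors are in $\theta(Y')\cup S$, and rule~(b) yields $\theta(Y')\subseteq S$.
Since $v\in A\cup Y'$, we obtain $\theta(v)\in S$.

\emph{We have $S=Z$.}
As~$S$ is regular and closed under rule~(a), the set $Z\setminus S$ is a regular $1$-trap in~$Z$ that is disjoint from~$G_j$.
In particular, it is good.
If it were nonempty, Lemma~\ref{lem:seed} would yield a nonempty good $0$-trap~$Y$ in $Z\setminus S$ that is disjoint from~$R_j$.
Rule~(b) would give $Y\subseteq S$, a contradiction.

\emph{The plan.}
We delegate each vertex that first appears by rule~(b) to the zone used in that step.
For each other vertex of Player~$1$ in $Z\setminus G_j$, we prescribe a successor of smaller stage.
Along an obeying play, a move from a delegated vertex does not increase the stage.
A move from a vertex that is neither delegated nor random decreases it.
Without random vertices, the stage is therefore eventually constant, and the play settles.

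Now let the arena be finite.
The plays in which a random vertex occurs infinitely often, but one of its successors does not, form a negligible set.
Consider a play outside of this set that has an obeying suffix.
Among the vertices occurring infinitely often, let~$v$ have the least stage~$\alpha$.
Then~$v$ is delegated, as otherwise a successor of smaller stage would occur infinitely often.
Thus, all vertices of stage~$\alpha$ are delegated to the same zone, and moves from them do not increase the stage.
Since smaller stages occur only finitely often, the play settles.
\end{proof}

\subsection{Satisfying All Requirements}

It remains to combine the plans into a single strategy.

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
By Lemma~\ref{lem:core}, it suffices to show that Player~$1$ wins $\bigcap_m W_m$ from every vertex of $\core(V)$.
We start all automata~$M_j$ in their initial states at the beginning of the play.
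In this way, a play of~$\arena$ determines a play of each~$\arena_J$.

For each finite~$J$, each good zone~$Z$ of~$\arena_J$, and each $j\notin J$, fix a sound plan for $(Z\times M_j,j)$.
These are countably many plans, since good zones are regular.
Let~$N$ be the set of plays of~$\arena$ that, for at least one of these plans, have an obeying suffix but do not settle.
Then~$N$ is negligible.

Let~$L_J$ be the sequence
\[
0,\quad 0,1,\quad 0,1,2,\quad 0,1,2,3,\quad\ldots
\]
with all members of~$J$ deleted.
Each $i\notin J$ occurs infinitely often in~$L_J$, and its first occurrence precedes all occurrences of larger numbers.

We define a procedure $\serve(J,Z)$ for good zones~$Z$ of~$\arena_J$.
It chooses the moves of Player~$1$ during an interval of positions at which the play is in~$Z$.
At the first of these positions, it moves arbitrarily inside~$Z$ if it is Player~$1$'s turn.
From the second position on, it works through the entries of~$L_J$.
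While the current entry is~$j$, it acts as follows.
\begin{itemize}
\item At a vertex in~$G_j$, it moves arbitrarily inside~$Z$ if it is Player~$1$'s turn.
The next entry of~$L_J$ becomes current at the next position.
\item At any other vertex, it follows the plan for $(Z\times M_j,j)$.
At vertices of Player~$1$ that are not delegated, it takes the prescribed successor.
For each maximal interval of positions under the current entry whose vertices lie outside~$G_j$ and are delegated to the same zone~$Y$, it starts a new call $\serve(J\cup\set{j},Y)$.
This call chooses the moves throughout the interval.
When the interval ends, the call is aborted together with all calls nested in it.
\end{itemize}
Each call starts strictly later than its caller.
Hence, only finitely many calls are active at any position, and the move is well-defined.
By induction from the innermost call outwards, each call moves inside its zone.
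Player~$1$ uses the strategy given by $\serve(\emptyset,\core(V))$.

Let $\rho\notin N$ be a play from $\core(V)$ that is consistent with this strategy.
By~(R1), it suffices to show that~$\rho$ satisfies all requirements.
We say that a call is \emph{permanent} if it runs forever.
The initial call is permanent, as $\core(V)$ is a $0$-trap.

Consider a permanent call $\serve(J,Z)$.
It either passes through all entries of~$L_J$, or it remains at some entry~$j$ forever.
In the latter case, a suffix of~$\rho$ obeys the plan for $(Z\times M_j,j)$.
As $\rho\notin N$, the play settles, which gives rise to a permanent call $\serve(J\cup\set{j},Y)$.
Since~$Y$ is disjoint from~$R_j$, the play satisfies requirement~$j$.
Starting with the initial call, we thus obtain a chain of permanent calls with index sets
\[
\emptyset,\quad\set{j_1},\quad\set{j_1,j_2},\quad\ldots,
\]
where the numbers~$j_d$ are pairwise distinct and~$\rho$ satisfies each requirement~$j_d$.
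Let~$i$ be different from all~$j_d$.
We show that~$\rho$ visits~$G_i$ infinitely often.

If the chain is finite, then its last call passes through all entries of its sequence.
Infinitely many of them equal~$i$, and each of these is left by a visit to~$G_i$.

If the chain is infinite, then $j_d>i$ for all but finitely many~$d$.
For each such~$d$, the $d$-th call passes through an entry~$i$ before it arrives at the entry~$j_d$.
So~$G_i$ is visited after the start of this call.
As the starting positions are strictly increasing,~$G_i$ is visited infinitely often.
\end{proof}

\section{Caps for Quantitative Games}
\label{sec:caps}

We now take the point of view of Player~$0$.
We first restate Theorem~\ref{thm:compact} for unions and extend it from almost-sure winning to values.
Afterwards, we apply it to the levels of a cost function.

\subsection{Increasing Unions of Objectives}

The passage to values uses L\'evy's zero-one law, as is customary for prefix-independent objectives~\cite{Chatterjee07,GH10}.

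\begin{thm}
\label{thm:value}
Let $U_0\subseteq U_1\subseteq\cdots$ be prefix-independent $\omega$-regular objectives with union~$U$.
\begin{enumerate}
\item For every finite or pushdown arena without random vertices, there is an~$n$ such that from each vertex either Player~$0$ wins~$U_n$ or Player~$1$ wins the complement of~$U$.
\item For every finite arena, there is an~$n$, independent of the transition probabilities, such that from each vertex~$v$ Player~$1$ can ensure that the probability of~$U$ is at most the value of~$U_n$ at~$v$.
\end{enumerate}
\end{thm}

\begin{proof}
Let~$W_m$ be the complement of~$U_m$ and let $W=\bigcap_m W_m$.
The first claim follows from Theorem~\ref{thm:compact} and determinacy.

For the second one, we may assume that each vertex is its own label.
For $F\subseteq V$, let~$T_F$ be the set of plays that eventually stay in~$F$.
There are finitely many pairs $(\arena',F)$ in which $F\subseteq V$ and~$\arena'$ is an arena obtained by deleting edges of Player~$1$.
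Choose~$n$ such that, for each such pair, the winning region of Player~$1$ for $W_m\cup T_F$ in~$\arena'$ is the same for all $m\ge n$.
By Proposition~\ref{prop:known}, this choice does not depend on the probabilities.
By Theorem~\ref{thm:compact}, he wins $W\cup T_F$ in~$\arena'$ wherever he wins $W_n\cup T_F$.

Let~$p$ and~$\tau$ be given by Proposition~\ref{prop:known} for~$U_n$.
Let $F=p^{-1}(1)$, and obtain~$\arena'$ by deleting all edges $(v,v')$ of Player~$1$ with $p(v')>p(v)$.
The strategy~$\tau$ uses none of these edges.
Against any strategy of Player~$0$, it keeps the conditional probability of~$U_n$ after a prefix $v_0\cdots v_t$ at most~$p(v_t)$.
By L\'evy's law, this probability converges to~$1$ on almost all plays in~$U_n$.
As~$p$ takes finitely many values, these plays are in~$T_F$.
Hence,~$\tau$ wins $W_n\cup T_F$ in~$\arena'$ from every vertex.

Consequently, from each vertex~$v$, Player~$1$ has a strategy that wins $W\cup T_F$ in~$\arena'$.
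Under any pair of strategies in~$\arena'$, the sequence $p(v_0),p(v_1),\ldots$ is a nonnegative supermartingale.
By Fatou's lemma, his strategy ensures
\[
\Pr(U)\le\Pr(T_F)\le\mathbb{E}\big[\liminf\nolimits_t p(v_t)\big]\le p(v) .
\]
As no edge of Player~$0$ was deleted, it does so in the original arena as well.
\end{proof}

\subsection{Existence of Caps}

We call a cost function \emph{admissible} if it has finitely many residuals and each of its levels is a union of $\omega$-regular languages.
This includes all prefix-independent cost functions with $\omega$-regular levels.

\begin{thm}
\label{thm:cap}
Let~$\cost$ be admissible.
\begin{enumerate}
\item If~$\arena$ is a finite or pushdown arena without random vertices, then $(\arena,\cost)$ has a cap.
From each vertex from which Player~$0$ wins $\set{\cost<\infty}$, she has an optimal strategy that is finite-state or computed by a pushdown transducer, respectively.
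\item If~$\arena$ is a finite arena, possibly with random vertices, then there are a bound $b\in\nats$, independent of the transition probabilities, and a function $p\colon V\to[0,1]$ with the following property.
From each vertex~$v$, Player~$0$ has a finite-state strategy ensuring $\Pr(\cost\le b)\ge p(v)$, and Player~$1$ has a strategy ensuring $\Pr(\cost<\infty)\le p(v)$.
\end{enumerate}
\end{thm}

\begin{proof}
First, let~$\cost$ be prefix-independent.
For $L\subseteq C^\omega$, define
\[
\tail(L)=\set{u'x\mid u'\in C^*\text{ and }ux\in L\text{ for some }u\in C^*} .
\]
This language is prefix-independent, it is $\omega$-regular if~$L$ is, and~$\cost$ takes the same values on it as on~$L$.
Let $L_0,L_1,\ldots$ list the $\omega$-regular languages that are contained in some level, and let $U_n=\tail(L_0\cup\cdots\cup L_n)$.
Each~$U_n$ is contained in a level, and their union is $\set{\cost<\infty}$.
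Take~$n$ from Theorem~\ref{thm:value} and~$b$ with $U_n\subseteq\set{\cost\le b}$.
Together with Proposition~\ref{prop:known}, this yields the cap in the first claim and all of the second claim.

To obtain an optimal strategy from~$v$, let~$c$ be the least cost of a strategy from~$v$.
We repeat the argument with the $\omega$-regular subsets of $\set{\cost\le c}$.
It shows that Player~$0$ wins a prefix-independent $\omega$-regular subset of this level from~$v$, and Proposition~\ref{prop:known} provides the strategy.

In general, the residuals of~$\cost$ are the states of a finite deterministic automaton~$M$, in which the letter~$c$ leads from~$f$ to the function $x\mapsto f(cx)$.
We define~$\cost'$ on sequences $(f_0,c_0)(f_1,c_1)\cdots$ over $M\times C$.
If the sequence follows the transitions of~$M$ from some position~$t$ on, then its cost is $f_t(c_tc_{t+1}\cdots)$, which does not depend on the choice of~$t$.
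Otherwise, its cost is~$\infty$.
The function~$\cost'$ is prefix-independent.
Its levels are unions of $\omega$-regular languages, because taking left quotients, annotating words with runs of~$M$, and prepending arbitrary words all preserve $\omega$-regularity and commute with unions.
Finally, label each vertex $(v,f)$ of $\arena\times M$ by~$f$ and the label of~$v$.
The plays from $(v,\cost)$ correspond to the plays of~$\arena$ from~$v$ and have the same costs.
So both claims follow from the prefix-independent case.
\end{proof}

\subsection{Games Without Caps}

Neither part of admissibility can be dropped, and the theorem does not extend to the two most obvious larger classes of arenas.

\begin{prop}
\label{prop:sharp}
There are games without random vertices that have no cap, with
\begin{enumerate}
\item a finite arena and a cost function with $\omega$-regular levels,
\item a finite arena and a prefix-independent cost function with levels in~$\Pi^0_2$, and
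\item a second-order pushdown arena and a prefix-independent cost function with $\omega$-regular levels.
\end{enumerate}
Moreover, there is a cost function as in the third item and a pushdown arena with random vertices in which, from some vertex, Player~$0$ can ensure $\Pr(\cost<\infty)\ge\frac12$, but cannot ensure $\Pr(\cost\le b)\ge\frac12$ for any $b\in\nats$.
\end{prop}

\begin{proof}
We write words over $\set{a,\#}$ as $a^{n_0}\#a^{n_1}\#\cdots$.
In the first three examples, Player~$1$ makes all moves, and the costs of the plays are finite but unbounded.

1) Player~$1$ produces an arbitrary word.
Its cost is~$n_0$, and the cost of~$a^\omega$ is~$0$.

2) In the same arena, let the cost be~$0$ if the word contains arbitrarily long infixes from~$a^*$, and $\liminf_i n_i$ otherwise.
Each level is a union of two $\Pi^0_2$ sets.

3) Let the cost be $\limsup_i n_i$ if there are infinitely many~$\#$, and~$0$ otherwise.
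Player~$1$ pushes symbols for as long as he likes, producing the label~$a$.
If he stops after~$k$ symbols, then the system repeats the following forever: It copies the stack, empties the copy while producing~$a$, and discards it while producing~$\#$.
The resulting cost is finite and at least~$k$.

For the last claim, we add the labels $\mathsf{win}$ and $\mathsf{lose}$.
A word ending in $\mathsf{win}^\omega$ has cost~$0$, a word with a suffix $a^{n_1}\#a^{n_2}\#\cdots$ has cost $\limsup_i n_i$, and all other words have cost~$\infty$.
Player~$1$ first pushes a block of~$n_0$ symbols, in a state labeled $\mathsf{win}$.
Then Player~$0$ pushes blocks of lengths $n_1,n_2,\ldots$, producing $a^{n_i}\#$ for the $i$-th one.
Blocks are separated by markers on the stack.

After the $i$-th block, for any $i\ge1$, Player~$1$ may start a test that ends in a sink labeled $\mathsf{win}$ or $\mathsf{lose}$.
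A fair coin selects one of the two topmost blocks, and another fair coin is tossed for each symbol of that block as it is popped.
If the top block is selected, the play ends in $\mathsf{lose}$ precisely if all these tosses are heads.
If the other block is selected, it ends in $\mathsf{win}$ precisely if all are heads.
Thus, the test ends in $\mathsf{win}$ with probability
\[
\tfrac12+\tfrac12\big(2^{-n_{i-1}}-2^{-n_i}\big) .
\]
By always choosing $n_i=n_0$, Player~$0$ ensures finite cost with probability at least~$\frac12$.
Given~$b$, Player~$1$ chooses $n_0=b+1$ and tests at the first~$i$ with $n_i\le b$.
If there is no such~$i$, the cost exceeds~$b$.
Otherwise, the test ends in $\mathsf{win}$ with probability at most $\frac12-2^{-b-2}$.
\end{proof}

\section{Applications}
\label{sec:applications}

We first return to quantitative reductions.
Afterwards, we list some winning conditions to which our results apply.

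\subsection{Caps for Quantitative Reductions}

In this subsection, arenas are finite and have no random vertices.
We recall the notions from~\cite{Weinert18}, where games have an initial vertex and each vertex is its own label.

In a \emph{vertex-ranked game}, a play that violates a qualitative winning condition has cost~$\infty$.
The cost of any other play is the supremum, or the limit superior, of natural numbers assigned to its vertices.
A game $(\arena,\cost)$ is \emph{$b$-reducible} to $(\arena',\cost')$ if~$\arena'$ is the product of~$\arena$ with a finite memory structure and there is a function $f\colon\nats_\infty\to\nats_\infty$ with the following properties.
It is strictly increasing on $\set{0,\ldots,b}$ and at least~$f(b)$ afterwards.
Moreover, each play of cost $c<b$ extends to a play of~$\arena'$ of cost~$f(c)$, and each other play extends to one of cost at least~$f(b)$.

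\begin{cor}
\label{cor:reduction}
Let~$\game$ be a quantitative game on a finite arena with a prefix-independent cost function.
If, for every $b\in\nats$, the game~$\game$ is $b$-reducible to a vertex-ranked game with an $\omega$-regular winning condition, then~$\game$ has a cap for its initial vertex.
\end{cor}

\begin{proof}
Let~$L_b$ be the set of plays from the initial vertex that have cost at most~$b$.
Consider the $(b+1)$-reduction and its function~$f$.
A play is in~$L_b$ if and only if its extension has cost at most~$f(b)$, which is finite.
Hence,~$L_b$ is $\omega$-regular.
The sets $\tail(L_b)$ form an increasing chain.
By prefix-independence, a play from the initial vertex is in $\tail(L_b)$ if and only if it is in~$L_b$.
The claim follows from Theorem~\ref{thm:value}.
\end{proof}

For such a game, one of the vertex-ranked games therefore determines both the winner and the optimal cost.

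Costs defined by a supremum over all positions usually have infinitely many residuals, since a prefix may already incur a large cost.
Often, however, only a finite amount of information about the prefix is relevant for the cost being finite.
In that case, the existence of caps reduces to games with a single player.

\begin{cor}
\label{cor:lift}
Let~$\cost$ be such that $U=\set{\cost<\infty}$ is a union of $\omega$-regular languages and has finitely many left quotients~$u^{-1}U$.
On finite arenas without random vertices, Player~$0$ has a finite-state strategy winning~$U$ whenever she wins~$U$.
Moreover,~$\cost$ has caps on all these arenas if and only if it has caps on those in which all vertices belong to Player~$1$.
\end{cor}

\begin{proof}
The function that is~$0$ on~$U$ and~$\infty$ elsewhere is admissible.
So the first claim follows from Theorem~\ref{thm:cap}.
For the second one, take a finite-state winning strategy from some vertex.
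Its plays are the plays of a finite arena in which we may give all vertices to Player~$1$.
They all have finite cost, so a cap for that arena bounds the cost of the strategy.
The maximum of these bounds over all winning vertices is a cap.
The converse is trivial.
\end{proof}

This applies, for example, to request-response games with costs~\cite{Weinert18}.
Their levels are $\omega$-regular, and the quotient of~$U$ by a prefix is determined by the set of open requests.

\subsection{Concrete Winning Conditions}

The following cost functions are admissible.
So are finite minima, maxima, and sums of admissible functions, since their levels are positive Boolean combinations of levels.
Theorem~\ref{thm:cap} applies to all of them, on finite, pushdown, and finite stochastic arenas.

\emph{Response times.}
Measure the response time of each request by nonnegative integer weights, and take the limit superior or the limit inferior of these numbers, subject to any prefix-independent $\omega$-regular side condition.
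For a fixed bound, a finite automaton can check which requests are answered within the bound.

\emph{Windows and capacities.}
Let the labels be vectors of integers.
Take the least~$\ell$ such that, in each dimension, almost every position starts a nonempty window of length at most~$\ell$ with nonnegative sum.
This is the bounded window mean-payoff condition~\cite{CDRR15} in any number of dimensions.
Alternatively, take the least~$b$ such that each running sum eventually stays in an interval of length~$b$.

\emph{Nondeterministic counter automata.}
Consider an $\omega B$-automaton~\cite{BC17}, i.e., a nondeterministic automaton whose transitions increment and reset counters.
Assign to each run that resets all counters infinitely often the limit superior of its largest counter value, and to each word the minimum over these runs.
The residual after a prefix is determined by the set of reachable states.
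The level~$b$ is recognized by a B\"uchi automaton that tracks the counters up to $b+1$.
The words of finite cost are exactly the accepted ones.
Thus, the collapse of bounds on pushdown arenas, shown in~\cite{CF13} for counters operated by the edges, also holds for all $\omega B$-regular winning conditions.

Finally, Theorem~\ref{thm:compact} has a purely qualitative reading.
A set of prefix-independent $\omega$-regular specifications over fixed finite input and output alphabets is realizable if and only if each of its finite subsets is.
The realizing strategy may need infinite memory, as the specifications ``$\#a^k\#$ occurs infinitely often'' for $k\in\nats$ show.

\section{Conclusion}

We have shown that winning countably many prefix-independent $\omega$-regular objectives reduces to winning all finite selections of them, on finite, pushdown, and finite stochastic arenas.
As a consequence, admissible cost functions have caps on these arenas.
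For prefix-independent games that reduce to $\omega$-regular vertex-ranked games at every bound, the existence of a cap thus needs no separate proof.

The size of a cap is a different matter.
Consider the constant function whose value is the running time of a given Turing machine.
Automata for its levels are computable from the machine, but a cap is not.
Effective bounds therefore have to use more structure than the levels provide.

We leave two questions open.
The first is whether the value of an increasing union of prefix-independent $\omega$-regular objectives is the supremum of their values in finite concurrent games.
The second concerns pushdown arenas with random vertices.
Proposition~\ref{prop:sharp} shows that the value need not be attained at a finite bound there, but it does not rule out compactness for almost-sure winning.

\end{document}
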